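# Keeping one-dimensional guided formations using few switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platoon of kinematic points guided by one binary command per gap, as in the scheme of De Persis, Liu and Cao, can never come to rest. This paper asks how often the commands must change, in total, to keep every gap within $h$ of its desired value. For $n$ agents with unit gains and a central guidance system, the least number of changes per unit time is shown to be $(2\log_2\log_2 n+O(1))/h$. For any other fixed common gain it is of order $(\log n)/h$, and the transition between the two laws is determined up to absolute constants. For unit gains we also give a sampled-data feedback that attains the optimal rate to leading order. It works from every initial condition, and under all velocity disturbances strictly below the threshold beyond which no switching rate suffices.

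## 1 Introduction

A roadside system that guides a long platoon has to share its communication resources among all the vehicles. De Persis, Liu and Cao [1] showed that very short messages are enough for this task. With suitable gains, quantizers with two levels steer a one-dimensional formation to an equilibrium. The equilibrium, however, is maintained by a sliding mode, in which the transmitted bits change infinitely fast. They pointed out this difficulty and suggested hysteresis as a remedy. Since a two-level command cannot tell an agent to stop, any remedy must keep switching forever, and it is natural to ask how much switching is unavoidable.

Binary formation control has since been extended to richer agent dynamics [2] and to rigid formations in higher dimensions [3]. For consensus problems, fast switching has been removed by hysteretic quantizers [4], with an estimate of the data rate, and by self-triggered ternary controllers [5], which do have a stop command. Guarantees of this kind limit the update frequency of each agent separately, so the totals they give grow at least linearly with the number of agents. The cost of changing a control is also the subject of minimum attention control [6] and of rounding with a limited number of switches [7, 8]. We know of no result that determines how the least total switching rate of a formation depends on its size.

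We solve this problem for the agents of [1] with a common gain, optimizing over all ways of generating the commands. With unit gains, hysteresis can produce $(n-1)/h$ switches per unit time, whereas the optimum is $(2\log_2\log_2 n+O(1))/h$. The reason for the double logarithm is as follows. The two end agents must oscillate quickly, while the commands in the middle should change slowly. Passing from one time scale to its square costs about $1/h$ switches per unit time, and this cost cannot be avoided. With any other fixed common gain, a bounded cost only multiplies the time scale by a constant, and the rate becomes logarithmic.

Section 2 defines the least switching rate. Section 3 gives a first estimate for a class of gains, then the matching bounds for common gains, and finally a feedback for unit gains that rejects disturbances. Section 4 evaluates the construction for two platoons, and Section 5 concludes.

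## 2 Problem formulation

Consider $n\ge4$ agents with positions $x_i\in\mathbb R$, desired gaps $d_i>0$ and gains $k_i>0$. A guidance system, which observes all the positions, assigns a command $s_i\in\{-1,+1\}$ to each gap $i=1,\dots,n-1$. The agents move according to
$$
\dot x_i=k_is_i-s_{i-1},\qquad i=1,\dots,n, \tag{1}
$$
where $s_0=s_n=0$, so that $k_n$ plays no role. The closed loop of [1] is obtained by choosing
$$
s_i=-\operatorname{sgn}(x_i-x_{i+1})\operatorname{sgn}(|x_i-x_{i+1}|-d_i).
$$
When $x_i<x_{i+1}$, this is the sign of the spacing error $e_i=x_{i+1}-x_i-d_i$. For any choice of commands, the errors satisfy
$$
\dot e_i=s_{i-1}-(k_i+1)s_i+k_{i+1}s_{i+1}=:-(Ms)_i,\qquad i=1,\dots,n-1. \tag{2}
$$

A *guidance signal* is a right-continuous map $s:[0,\infty)\to\{-1,+1\}^{n-1}$ with finitely many switches in bounded intervals. If $N_i(t)$ is the number of switches of $s_i$ in $(0,t]$, the *rate* of $s$ is
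$$
R(s)=\liminf_{t\to\infty}\frac1t\sum_{i=1}^{n-1}N_i(t).
$$
All our upper bounds also hold with the upper limit. The signal *keeps the formation within $h$* if $|e_i(t)|\le h$ for all $i$ and all sufficiently large $t$. We seek the infimum of the rates of such signals, whether they come from hysteresis, sampling or any other mechanism.

The rate counts messages when each command is held by the agents and is sent again whenever it changes. It differs from the information-theoretic data rate of [9], because the agents (1) have no clock or decoder with which to generate commands themselves.

Two observations simplify the problem. First, $M$ is invertible. Indeed, $Mv=0$ means that $k_iv_i-v_{i-1}$ has the same value $\beta$ for $i=1,\dots,n$, where $v_0=v_n=0$. If $\beta\neq0$, then by induction $v_1,\dots,v_{n-1}$ have the sign of $\beta$, contradicting $\beta=-v_{n-1}$. Hence $\beta=0$ and $v=0$.

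It follows that no constant command keeps the errors bounded. Also, any state $e$ can be steered to any state $e'$ with at most one switch per command, by arranging that $\int s=M^{-1}(e-e')$. The infimum therefore does not depend on the initial condition.

Second, if $(e,s)$ solves (2), so does $(\gamma e(t/\gamma),s(t/\gamma))$ for every $\gamma>0$. The infimum is thus of the form $\rho/h$, and we may take $h=1$. We write $\rho_n(k)$ for $\rho$ when all the gains equal $k$. Reversing the order of the gaps and rescaling time in (2) gives
$$
\rho_n(k)=k\,\rho_n(1/k). \tag{3}
$$

All logarithms are to base 2. The square wave $\sigma_P$ is the $2P$-periodic function equal to $+1$ on $[0,P)$ and to $-1$ on $[P,2P)$.

## 3 Analysis of the switching rate

We first relate switching to disagreement between neighboring commands. This relation gives the lower bounds, and explicit periodic signals give the upper bounds.

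### 3.1 A first estimate

The row sums of $M$ are
$$
c_1=k_1+1-k_2,\qquad c_i=k_i-k_{i+1}\quad(2\le i\le n-2),\qquad c_{n-1}=k_{n-1}.
$$

**Proposition 1.** *If $c_i\ge0$ for all $i$, then $\rho\ge\frac12\sum_ic_i=(k_1+1)/2$. Equality holds if all the $c_i$ are equal.*

We need some notation, which is used in all the lower bounds. Fix a signal of finite rate that keeps the formation within 1. After discarding an initial interval, $|e_i(t)|\le1$ for all $i$ and all $t\ge0$. Choose times $t\to\infty$ that realize the lower limit in $R(s)$. Pass to a subsequence along which all the limits
$$
\nu_i=\lim\frac{N_i(t)}t,\qquad D_{i,j}=\lim\frac1t\int_0^t\mathbf 1[s_i=-s_j]
$$
exist. Then $R(s)=\sum_i\nu_i$ and $D_{0,1}=D_{n-1,n}=0$.

**Lemma 1.** *If $c_i\ge0$, then $\nu_i\ge c_i/2+D_{i-1,i}+k_{i+1}D_{i,i+1}$.*

*Proof:* By (2),
$$
-s_i\dot e_i=c_i+2\cdot\mathbf 1[s_{i-1}=-s_i]+2k_{i+1}\mathbf 1[s_{i+1}=-s_i]\ge0 .
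$$
Thus $e_i$ is monotone between switches of $s_i$, and the displayed expression equals $|\dot e_i|$. Since $|e_i|\le1$, its integral over $[0,t]$ is at most $2(N_i(t)+1)$. Divide by $2t$ and pass to the limit. $\square$

*Proof of Proposition 1:* The inequality follows by summing Lemma 1. If $c_i=c$ for all $i$, take $s_i=\sigma_{2/c}$ and $e_i(0)=1$ for all $i$. Then $\dot e_i=-c\,\sigma_{2/c}$, so $|e_i|\le1$, and the rate is $(n-1)c/2$. $\square$

The gain condition in Theorem 1 of [1] is exactly $c_i\ge1$ for all $i$. It therefore forces $\rho\ge(n-1)/2$. At the other extreme, the gains $k_1=1$ and $k_i=2(n-i)/(n-1)$ for $i\ge2$ give $\rho=1$. This recalls the benefit of mistuning in linear platoons [10].

Both designs tune each agent to its place in the platoon. We now turn to identical agents, for which the interior row sums vanish and Proposition 1 gives only a constant.

### 3.2 Unit gains: the lower bound

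Our main result concerns unit gains, which are those of the three-agent example in [1].

**Theorem 1.** *For every $n\ge4$,*
$$
2\log\log n-12\;\le\;\rho_n(1)\;\le\;2\log\log n+32 .
$$

The lower bound rests on two lemmas. For later use we prove them for a common gain $0<k\le1$. We put $\kappa=1-k$ and read $1/\kappa$ as $+\infty$ when $k=1$. The first lemma, a discrete relative of Landau's inequality between derivatives, says that a command near the end of the platoon has a small mean over long intervals.

**Lemma 2.** *For $2\le a\le n-1$ and every time interval $I$ of length $\tau>0$,*
$$
\Big|\int_Is_a\Big|\le2a\min\Big\{\sqrt{\tau/k},\ 1/\kappa\Big\}.
$$

*Proof:* Let $u_i=\int_Is_i$. Then $u_0=u_n=0$ and $|u_i|\le\tau$. Integrating (2) gives $|(Mu)_i|\le2$. For sequences with arbitrary end values we continue to write
$$
(Mv)_i=(v_i-v_{i-1})-k(v_{i+1}-v_i).
$$
If $(Mv)_i\ge0$, then $v_i$ is at least a weighted mean of its two neighbors. A sequence satisfying this at all interior points of an interval therefore attains its minimum at an endpoint. Applying this to $v\pm u$, we see that $|u|\le v$ on an interval whenever this holds at the endpoints and $Mv\ge2$ inside.

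If $k<1$, the sequence $v_i=2i/\kappa$ on $\{0,\dots,n\}$ satisfies $Mv=2$. This gives the second bound.

For the first bound, let $b=\lceil\sqrt{k\tau}\rceil$. If $a\ge b$, then $|u_a|\le\tau\le a\sqrt{\tau/k}$. Otherwise take $v_i=i(2b-i)/k$ on $\{0,\dots,\min(b,n)\}$. This sequence is nonnegative and increasing, and
$$
(Mv)_i=2+\kappa(v_i-v_{i-1})\ge2 .
$$
It dominates $|u|$ at the right endpoint, because $b^2/k\ge\tau$ and $u_n=0$. As $a\ge2$, we obtain $|u_a|\le a(2b-2)/k\le2a\sqrt{\tau/k}$. $\square$

**Lemma 3.** *Let $a\ge2$ and $\ell\ge1$ be integers with $a+\ell\le n$. Then*
$$
\sum_{i=a}^{a+\ell-1}\nu_i\ge\frac{1+k}2\,(1-\eta),\qquad\text{where}\quad \eta=\min\Big\{\frac{2a}{\sqrt{k\ell}},\ \frac{2a}{\kappa\ell}\Big\}.
$$

*Proof:* We may assume that the sum is at most 1. Then some $b\in[a,a+\ell)$ has $\nu_b\le1/\ell$. Cut $[0,t]$ at the switches of $s_b$ and apply Lemma 2 to each piece. Using the Cauchy–Schwarz inequality for the first bound, we get
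$$
\Big|\int_0^ts_as_b\Big|\le2a\min\Big\{\sqrt{(N_b(t)+1)\,t/k},\ (N_b(t)+1)/\kappa\Big\}.
$$
Dividing by $t$ and passing to the limit gives $1-2D_{a,b}\le\eta$.

Whenever $s_a\ne s_b$, two neighboring commands between $a$ and $b$ disagree. Hence, by Lemma 1,
$$
\sum_{i=a}^b\nu_i\ge(1+k)\sum_{i=a}^{b-1}D_{i,i+1}\ge(1+k)D_{a,b}\ge\frac{1+k}2(1-\eta).\qquad\square
$$

*Proof of the lower bound in Theorem 1:* Define
$$
\alpha_0=2,\qquad\alpha_{j+1}=2^{2j+3}\alpha_j^2, \tag{4}
$$
so that $\log\alpha_j=6\cdot2^j-2j-5$. Let $J$ be the largest index with $\alpha_J\le n/2$. Then $\log n<1+\log\alpha_{J+1}<16\cdot2^J$, and so $J>\log\log n-4$.

For $0\le j<J$, the window $[\alpha_j,\alpha_{j+1})$ has length at least $4^{j+1}\alpha_j^2$. By Lemma 3 it contributes at least $1-2^{-j}$ to $\sum_i\nu_i$. The gaps $i<n/2$ thus contribute at least $J-2$. For unit gains, (2) is invariant under $i\mapsto n-i$, so the same holds for the gaps $i>n/2$. Therefore $R(s)\ge2J-4>2\log\log n-12$. $\square$

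### 3.3 Unit gains: a matching signal

The upper bound follows from a more precise statement, which will also be needed for feedback. In it, $\xi_i$ describes the displacement of agent $i$ from its place in the formation.

**Proposition 2.** *Let $H$ be a power of two with $16\le H\le n/4$. There are a $2H$-periodic guidance signal $s$ and $2H$-periodic functions $\xi_1,\dots,\xi_n$ with $\dot\xi_i=s_i-s_{i-1}$ such that, at all times,*
$$
|\xi_{i+1}-\xi_i|\le1,\qquad\min(i,n+1-i)\,|\xi_i|\le2H, \tag{5}
$$
*and $R(s)\le2\log\log n+24+n/H$.*

The signal is assembled from blocks, each of which connects a fast square wave to a slow one. Whenever the two waves disagree, the point of disagreement travels across the block and back. Indices in the next lemma are local to the block, so its $s_0$ is a genuine command.

**Lemma 4.** *Let $P>0$ and $Q=2NP$, where $N\ge1$ is an integer. Let $m\ge r\ge1$ be integers and put $L=m+r-1$. There are $2Q$-periodic binary signals $s_0=\sigma_P,s_1,\dots,s_L=\sigma_Q$, each switching at rate at most $1/P+1/Q$, and $2Q$-periodic functions $\xi_1,\dots,\xi_L$ with $\dot\xi_l=s_l-s_{l-1}$, such that*
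$$
|\xi_{l+1}-\xi_l|\le\frac Pm+\frac Q{2mr},\qquad|\xi_l|\le\frac Q{2m},\qquad|\xi_1|,|\xi_L|\le\frac Q{2mr}. \tag{6}
$$

*Proof:* For $1\le l\le L$, put
$$
\theta_l=\frac P{2mr}\min\{l,\ r,\ m+r-l\},\qquad\Theta_l=\theta_1+\dots+\theta_l,\qquad\Theta_0=0 .
$$
The minima sum to $mr$, so $\Theta_L=P/2$.

In each period $[2qP,2(q+1)P)$ of $\sigma_P$, the two waves disagree on exactly one of the two halves. Call this half $[t_0,t_0+P)$ a *sweep*. Set $s_l=-\sigma_Q$ on the part $[t_0+\Theta_l,\,t_0+P-\Theta_l)$ of every sweep, and $s_l=\sigma_Q$ at all other times. Then $s_0=\sigma_P$ and $s_L=\sigma_Q$. Each $s_l$ switches at most twice per sweep in addition to the switches of $\sigma_Q$, which gives the rate bound.

In each sweep, $s_l-s_{l-1}$ equals $2\sigma_Q$ on two intervals of length $\theta_l$, which we call the *visits* to $l$. It vanishes at all other times. The visits occur in the order $1,\dots,L,L,\dots,1$.

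Take $\xi_l=2\theta_l\mu_l$, where $\mu_l(0)=-N$ and $\mu_l$ changes linearly by $\sigma_Q$ during each visit to $l$, staying constant otherwise. Then $\dot\xi_l=s_l-s_{l-1}$. There are $2N$ visits to $l$ in each half-period of $\sigma_Q$, so $\mu_l$ is $2Q$-periodic and $|\mu_l|\le N$. Two neighbors are visited in the order $l,l+1,l+1,l$, so $|\mu_{l+1}-\mu_l|\le1$. Consequently
$$
|\xi_{l+1}-\xi_l|\le2\theta_l+2N|\theta_{l+1}-\theta_l|,\qquad|\xi_l|\le2N\theta_l .
$$
Now (6) follows from $\theta_l\le P/(2m)$ and $|\theta_{l+1}-\theta_l|\le\theta_1=\theta_L=P/(2mr)$. $\square$

We combine blocks into a *cascade* as follows. Take powers of two $1=P_0<P_1<\dots<P_J=H$ and integers $m_j\ge r_j\ge1$ for $0\le j<J$. Put
$$
L_j=m_j+r_j-1,\qquad a_0=1,\qquad a_{j+1}=a_j+L_j,
$$
and suppose that $a_J\le n/2$.

- Block $j$ consists of the commands $s_{a_j},\dots,s_{a_{j+1}}$ and the displacements $\xi_{a_j+1},\dots,\xi_{a_{j+1}}$. They are given by Lemma 4 with $(P,Q,m,r)=(P_j,P_{j+1},m_j,r_j)$. Consecutive blocks agree on their common command.
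- The first agent has $\dot\xi_1=s_1=\sigma_1$ and $\xi_1(0)=-1/2$, so $|\xi_1|\le1/2$.
- In the middle, $s_i=\sigma_H$ for $a_J\le i\le n-a_J$, and $\xi_i=0$ for $a_J<i\le n-a_J$.
- The other end is defined by $s_{n-i}=s_i$ and $\xi_{n+1-i}=-\xi_i$.

The cascade is $2H$-periodic, satisfies $\dot\xi_i=s_i-s_{i-1}$ for $i=1,\dots,n$, and has rate
$$
R(s)\le\frac nH+2\sum_{j=0}^{J-1}L_j\Big(\frac1{P_j}+\frac1{P_{j+1}}\Big). \tag{7}
$$

*Proof of Proposition 2:* Choose $m_0=r_0=4$ and $P_1=16$. For $j\ge1$, as long as $P_j<H$, set
$$
m_j=(1+2^{-j})P_j,\qquad r_j=2^{-j}P_j,\qquad P_{j+1}=\min\{H,\ 2^{1-2j}P_j^2\}.
$$
By induction, $\log P_j=2j+1+2^{j-1}$ for $1\le j<J$. Hence $m_j$ and $r_j$ are integers, the $P_j$ increase, and $J\le\log\log n+2$.

We have $a_1=8$. For $j\ge1$ we have $L_j\le2P_j$, so $a_{j+1}\le8+2(P_1+\dots+P_j)\le4P_j$. In all cases
$$
a_{j+1}\le\min\{4m_j,\ 2H\}.
$$
In particular $a_J\le n/2$, so the cascade is defined. An agent $i$ in block $j$ satisfies $i|\xi_i|\le4m_j\cdot P_{j+1}/(2m_j)\le2H$. Together with $|\xi_1|\le1/2$ and symmetry, this proves the second inequality in (5).

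Inside block 0, (6) gives $|\xi_{i+1}-\xi_i|\le\frac14+\frac12$. Inside block $j\ge1$, it gives
$$
|\xi_{i+1}-\xi_i|\le\frac1{1+2^{-j}}+\frac{2^{-j}}{1+2^{-j}}=1 .
$$
The first and last agents of each block, the two end agents and the middle agents all have $|\xi_i|\le1/2$. This covers the remaining gaps and proves (5).

In the sum in (7), the term $j=0$ is $7\cdot17/16<15/2$. A term $j\ge1$ is at most
$$
(1+2^{1-j})(1+P_j/P_{j+1})\le1+2^{1-j}+2P_j/P_{j+1}.
$$
The last ratio $P_j/P_{j+1}$ is at most $1/2$. The others equal $2^{-2-2^{j-1}}$ and add up to at most $1/4$. The whole sum is therefore at most $\frac{15}2+(J-1)+2+\frac32=J+10$, which gives the rate bound. $\square$

*Proof of the upper bound in Theorem 1:* For $n\ge64$, apply Proposition 2 with $n/8<H\le n/4$. The functions $e_i=\xi_{i+1}-\xi_i$ solve (2) and satisfy $|e_i|\le1$. For $n<64$, take $s_i=\sigma_2$ and $e_i(0)=1$ for all $i$. This keeps the formation within 1 at rate $(n-1)/2<32$. $\square$

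### 3.4 Other common gains

The double logarithm depends on each agent weighting its two commands equally. The next result measures the effect of an imbalance, uniformly in its size.

**Theorem 2.** *There are absolute constants $C_1,C_2>0$ with the following property. Let $n\ge4$, $k>0$ and $k\ne1$, and put*
$$
\kappa=1-\min\{k,1/k\},\qquad F=\log\log n+\frac{\log n}{\log(2/\kappa)} .
$$
*Then*
$$
C_1F\le\frac{\rho_n(k)}{\max\{1,k\}}\le C_2F .
$$
*In particular, $\rho_n(k)$ is of order $\log n$ for every fixed $k\ne1$.*

*Proof:* By (3) we may assume $k<1$.

(i) *Lower bound.* Proposition 1 gives $\rho_n(k)\ge1/2$, so additive constants can be absorbed. It suffices to treat the two terms of $F$ separately.

Let $B=\lceil5/\kappa\rceil$, so that $B\le(2/\kappa)^3$. Apply Lemma 3 to the windows $[2B^j,2B^{j+1})$ with $j\ge0$ and $2B^{j+1}\le n$. Each has $\ell\ge4a/\kappa$, hence $\eta\le1/2$, and contributes at least $1/4$. Their number is
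$$
\Big\lfloor\frac{\log(n/2)}{\log B}\Big\rfloor\ge\frac{\log n}{6\log(2/\kappa)}-1 .
$$
This accounts for the second term of $F$.

If $k<1/2$, the second term is at least $\frac12\log n$, so the first is at most twice the second. If $k\ge1/2$, use the windows defined by (4). Those with $j\ge2$ have $\eta\le\sqrt2\cdot2^{-j}\le1/2$, and so $\rho_n(k)\ge(\log\log n-6)/4$.

(ii) *Upper bound.* Choose powers of two $H\in(n/8,n/4]$ and $K\in(1/(2\kappa),1/\kappa]$. Both are at least 1. Form the cascade with
$$
m_j=r_j=P_j,\qquad P_{j+1}=\min\{H,\ 2P_j^2,\ 2KP_j\}.
$$
It fits in the platoon, since $a_J\le1+2\sum_{j<J}P_j\le2H$.

By (6), neighboring displacements inside a block differ by at most 2, and the first and last displacements of a block are at most 1 in modulus. Thus $|\xi_{i+1}-\xi_i|\le2$ for all $i$. Also $|\xi_i|\le K$ for all $i$. The functions
$$
e_i=k\xi_{i+1}-\xi_i=k(\xi_{i+1}-\xi_i)-\kappa\xi_i
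$$
solve (2) with common gain $k$ and satisfy $|e_i|\le3$. By (7) the rate is at most $8+6J$, so rescaling gives $\rho_n(k)\le3(8+6J)$.

It remains to count the blocks. The steps with $P_{j+1}=2P_j^2$ come first and have $\log P_j=2^j-1$, so there are at most $\log\log n+1$ of them. Every other step, except possibly the last, multiplies $P_j$ by
$$
2K\ge\max\{2,1/\kappa\}\ge\sqrt{2/\kappa}.
$$
Hence $J\le2F+2$. Since $F\ge1$, the proof is complete. $\square$

### 3.5 Feedback under disturbances

A periodic signal cannot correct a drift. We now show that, for unit gains, feedback can do so without changing the leading term of the rate. In the coordinates $y_i=x_i-\sum_{j<i}d_j$, for which $e_i=y_{i+1}-y_i$, consider
$$
\dot y_i=s_i-s_{i-1}+w_i(t),\qquad|w_i(t)|\le\varepsilon, \tag{8}
$$
where the disturbance $w$ is measurable and unknown. Put
$$
\varepsilon_n=\frac n{2\lfloor n^2/4\rfloor}\le\frac3n .
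$$

**Theorem 3.** *Consider (8) with $n\ge128$, and let $h>0$.*

*(i) If $\varepsilon>\varepsilon_n$, there is a constant disturbance for which $e$ is unbounded under every measurable $s$ with values in $[-1,1]^{n-1}$.*

*(ii) There is a central sampled-data feedback from $e$, depending only on $n$ and $h$, with the following property. For every $\varepsilon<\varepsilon_n$, every disturbance bounded by $\varepsilon$ and every initial condition, it generates a guidance signal that keeps the formation within $h$ at rate at most*
$$
\frac{2\log\log n+C\sqrt{\log\log n}}h,
$$
*where $C$ is an absolute constant.*

Since $w=0$ is allowed, Theorem 1 shows that the leading term in (ii) is optimal.

The feedback applies pulse-width modulation to the cascade. The following lemma shows that neighboring commands remain almost synchronized under this modulation. We write $\operatorname{osc}v=\max_iv_i-\min_iv_i$.

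**Lemma 5.** *Let $s,\xi$ be as in Proposition 2 and let $T=2H$. Let $v\in\mathbb R^n$ satisfy $\sum_iv_i=0$ and $\operatorname{osc}v\le2\varepsilon_n$. By changing the lengths of the constant pieces of each $s_i$ on $[0,T)$, possibly to zero, one can obtain a signal $\tilde s$ on $[0,T)$ with the following property. The solution of $\dot{\tilde\xi}_i=\tilde s_i-\tilde s_{i-1}$ with $\tilde\xi(0)=\xi(0)$ satisfies*
$$
\tilde\xi(T)=\xi(0)+Tv,\qquad|\tilde\xi_{i+1}-\tilde\xi_i|\le1+12\varepsilon_nT\quad\text{on }[0,T].
$$

*Proof:* Let $g_i=v_1+\dots+v_i$, so that $g_0=g_n=0$. From $ng_i=\sum_{a\le i<b}(v_a-v_b)$ we obtain
$$
|g_i|\le2\varepsilon_n\frac{i(n-i)}n\le\min\{1,\ 2\varepsilon_n\min(i,n-i)\}. \tag{9}
$$
Let $U_i(\tau)=\int_0^\tau s_i=\sum_{j\le i}(\xi_j(\tau)-\xi_j(0))$. Then $U_i(0)=U_i(T)=0$, and so $|U_i|\le T/2$ on $[0,T]$.

Stretch every piece on which $s_i=\pm1$ by the factor $1\pm g_i\ge0$. This moves the time $\tau$ to
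$$
\psi_i(\tau)=\tau+g_iU_i(\tau).
$$
The map $\psi_i$ is continuous and nondecreasing from $[0,T]$ onto itself. The integral $\tilde U_i(t)=\int_0^t\tilde s_i$ of the stretched signal satisfies
$$
\tilde U_i(\psi_i(\tau))=\int_0^\tau s_i(1+g_is_i)=U_i(\tau)+g_i\tau. \tag{10}
$$
This holds trivially for $i=0,n$ as well. Taking $\tau=T$ gives the formula for $\tilde\xi(T)$.

For $1\le j\le n$ we have
$$
\psi_j-\psi_{j-1}=v_jU_{j-1}+g_j\,(\xi_j-\xi_j(0)).
$$
As $|v_j|\le2\varepsilon_n$, the first term is at most $\varepsilon_nT$ in modulus. By (5) and (9), the second is at most $4\varepsilon_nT$.

Fix $1\le i\le n-1$ and $t\in[0,T]$, and choose $\tau$ with $\psi_i(\tau)=t$. We have just shown that $|\psi_{i\pm1}(\tau)-t|\le5\varepsilon_nT$. Now
$$
\tilde\xi_{i+1}(t)-\tilde\xi_i(t)=\xi_{i+1}(0)-\xi_i(0)+\tilde U_{i+1}(t)-2\tilde U_i(t)+\tilde U_{i-1}(t).
$$
The functions $\tilde U_{i\pm1}$ are 1-Lipschitz. By (10), the right-hand side therefore differs by at most $10\varepsilon_nT$ from
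$$
\xi_{i+1}(\tau)-\xi_i(\tau)+\tau(v_{i+1}-v_i),
$$
whose modulus is at most $1+2\varepsilon_nT$. $\square$

*Proof of Theorem 3:* (i) Let $q=\lfloor n/2\rfloor$. Take $w_i=\varepsilon$ for $i\le q$ and $w_i=-\varepsilon$ for $i>q$. The mean of $y_1,\dots,y_q$ minus the mean of $y_{q+1},\dots,y_n$ has derivative
$$
2\varepsilon+s_q\Big(\frac1q+\frac1{n-q}\Big)\ge2(\varepsilon-\varepsilon_n)>0 .
$$
Hence $e$ is unbounded.

(ii) Let $\Lambda=\log\log n$ and choose a power of two $H$ with
$$
\frac n{8\sqrt\Lambda}<H\le\frac n{4\sqrt\Lambda}.
$$
For $n\ge128$ we have $16\le H\le n/4$. Take $s,\xi$ from Proposition 2 and let $T=2H$.

At each time $pT$, $p=0,1,\dots$, the guidance system forms $\zeta^p=y(pT)-\xi(0)$, whose mean we denote by $\bar\zeta^p$, and computes
$$
\lambda=\min\Big\{1,\ \frac{2\varepsilon_nT}{\operatorname{osc}\zeta^p}\Big\},\qquad v_i=-\frac\lambda T\,(\zeta_i^p-\bar\zeta^p).
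$$
Here $\lambda=1$ if $\operatorname{osc}\zeta^p=0$. The vector $v$ depends only on $e(pT)$ and satisfies the assumptions of Lemma 5. The corresponding signal $\tilde s$ is applied during $[pT,(p+1)T)$.

With $W(t)=\int_{pT}^{pT+t}w$, we have
$$
y(pT+t)=\zeta^p+\tilde\xi(t)+W(t),\qquad\operatorname{osc}W(t)\le2\varepsilon T,\qquad 0\le t\le T. \tag{11}
$$
Thus $\zeta^{p+1}=\zeta^p+Tv+W(T)$, and
$$
\operatorname{osc}\zeta^{p+1}\le\max\{0,\ \operatorname{osc}\zeta^p-2\varepsilon_nT\}+2\varepsilon T .
$$
Since $\varepsilon<\varepsilon_n$, we have $\operatorname{osc}\zeta^p\le2\varepsilon_nT$ for all sufficiently large $p$. From then on, (11) and Lemma 5 give
$$
|e_i|\le1+16\varepsilon_nT\le1+\frac{96H}n\le h_0:=1+\frac{24}{\sqrt\Lambda}.
$$

In every period, each command runs through its nominal list of constant pieces, possibly with some deleted. Deleting pieces cannot increase the number of switches, so the rate is at most $2\Lambda+24+8\sqrt\Lambda$.

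Finally, scale lengths and times by $h/h_0$. This leaves (8) and the disturbance bound unchanged. The resulting feedback keeps the formation within $h$ at rate at most
$$
\frac{h_0\,(2\Lambda+24+8\sqrt\Lambda)}h\le\frac{2\Lambda+C\sqrt\Lambda}h.\qquad\square
$$

We add two remarks, both for unit gains.

- Hysteresis can be far from optimal. Let $s_i$ switch to $\pm1$ when $e_i$ reaches $\pm1$, and consider the wave $s_i(t)=\sigma_1(t-i/2)$. For interior gaps, $s_{i-1}+s_{i+1}=0$, so $\dot e_i=-2s_i$. For the two end gaps, $-s_i\dot e_i$ equals 1 and 3 for equal parts of each half-period. With suitable initial errors, every $e_i$ therefore moves strictly monotonically from one threshold to the other in time 1. This is a periodic solution of the hysteretic system with rate $n-1$.
- In the cascade of Proposition 2, at most one agent per block moves at any instant. Thus all but at most $2\log\log n+6$ agents are at rest at any time, although no command is ever zero.

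## 4 Numerical example

The table lists the first four blocks in the proof of Proposition 2, for unit gains and $h=1$. The last column is the block's term in the sum in (7), rounded up.

| $j$ | $P_j$ | $P_{j+1}$ | $m_j$ | $r_j$ | agents $L_j$ | rate bound |
|---|---|---|---|---|---|---|
| 0 | 1 | 16 | 4 | 4 | 7 | 7.44 |
| 1 | 16 | 128 | 24 | 8 | 31 | 2.18 |
| 2 | 128 | 2048 | 160 | 32 | 191 | 1.59 |
| 3 | 2048 | 131072 | 2304 | 256 | 2559 | 1.27 |

For $n=1000$ we take $H=128$ and use two blocks at each end. The 923 commands in the middle switch once every 128 time units, and the total rate is below 27. The hysteretic wave above has rate 999, and driving all the gaps with $\sigma_2$ gives 499.5.

For $n=10^6$ we take $H=131072$ and use all four blocks at each end. The total rate is then below 33.

## 5 Concluding remarks

We have determined how the switching needed to keep a guided formation of identical agents grows with its size. The growth is doubly logarithmic for unit gains, with leading constant 2, and logarithmic for every other fixed common gain. For unit gains, the same leading term is attained by feedback under all disturbances strictly below the threshold $\varepsilon_n$. We have not tried to optimize the lower-order terms.

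The feedback relies on a central guidance system, and it remains open whether a rule using only neighboring gaps can reach the same order. As in [1], the agents are kinematic points. They stay separated once the errors are within $h<\min_id_i$, but we have not addressed collisions during the transient, or agents with inertia.

## References

[1] C. De Persis, H. Liu, and M. Cao. Control of one-dimensional guided formations using coarse information. arXiv:1004.1095, 2010.

[2] M. Jafarian and C. De Persis. Formation control using binary information. *Automatica*, 53:125–135, 2015.

[3] Z. Sun, H. Garcia de Marina, B. D. O. Anderson, and M. Cao. Quantization effects and convergence properties of rigid formation control systems with quantized distance measurements. arXiv:1808.04161, 2018.

[4] F. Ceragioli, C. De Persis, and P. Frasca. Discontinuities and hysteresis in quantized average consensus. *Automatica*, 47:1916–1928, 2011.

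[5] C. De Persis and P. Frasca. Robust self-triggered coordination with ternary controllers. *IEEE Transactions on Automatic Control*, 58:3024–3038, 2013.

[6] R. W. Brockett. Minimum attention control. In *Proc. of the 36th IEEE Conference on Decision and Control*, 1997.

[7] S. Sager, M. Jung, and C. Kirches. Combinatorial integral approximation. *Mathematical Methods of Operations Research*, 73:363–380, 2011.

[8] S. Sager and C. Zeile. On mixed-integer optimal control with constrained total variation of the integer control. *Computational Optimization and Applications*, 78:575–623, 2021.

[9] G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans. Feedback control under data rate constraints: An overview. *Proceedings of the IEEE*, 95:108–137, 2007.

[10] P. Barooah, P. G. Mehta, and J. P. Hespanha. Mistuning-based control design to improve closed-loop stability margin of vehicular platoons. *IEEE Transactions on Automatic Control*, 54:2100–2113, 2009.
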